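# Fully Corrective Sequential Kernel Herding: Logarithmic Lower Bounds under Rao-Blackwellization and Sharp Rates in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential kernel herding (SKH) selects and weights particles by Frank-Wolfe minimization of a Gaussian-kernel discrepancy over $M$ random search points. We study the limits of this optimization at a fixed bandwidth. For a one-dimensional mixture of unit-variance Gaussians with bounded means, the optimal weights reach a discrepancy of $M^{-\alpha+o(1)}$ with an explicit $\alpha>1$, but their effective sample size has order only $\sqrt{\log M}$. The second quantity governs the Rao-Blackwellized filter, whose particles carry histories that the kernel ignores. Consider Gaussian transitions with Lipschitz drift, bounded Lipschitz likelihoods, and a bounded Lipschitz test function with nondegenerate dependence on the history. If the sampled state is scalar and the drift is bounded, fully corrective SKH run to convergence has root-mean-squared error of exact order $(\log M)^{-1/4}$. This happens even in a linear Gaussian model. In dimension $d$, the error is at least of order $(\log M)^{-d}$ for every large iteration budget. The bootstrap filter has error $O(M^{-1/2})$.

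## 1 Introduction

In this paper, we ask how much a particle filter can gain by optimizing its particles. We study the sequential kernel herding (SKH) algorithm of Lacoste-Julien, Lindsten and Bach (2015), hereafter LLB. At each time step, their implementation draws $M$ search points from the approximate predictive distribution. It then runs $N$ Frank-Wolfe iterations to find a weighted subset with small maximum mean discrepancy (MMD). Their guarantee covers functions of the current state and contains a search error of $O(M^{-1/4})$.

Two questions remain from their work. The first concerns the fully corrective variant. It is their best quadrature method, yet in one filtering experiment it stops improving as $N$ grows. LLB (Appendix C.2.1) suspect a small effective sample size, relate this to finite numerical precision, and call for further study. The second concerns their robot localization experiment, which uses Rao-Blackwellization. The estimates then depend on the particle histories, for which LLB give no rate. We show that the two questions are linked.

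**Contributions.** For one-dimensional Gaussian mixtures with a common variance and bounded means, we find the exact exponent of the best MMD attainable on the search points. We also find the exact order, $\sqrt{\log M}$, of the effective sample size at the optimum (Theorem 2). The loss of particles therefore occurs in exact arithmetic. We deduce a sharp $(\log M)^{-1/4}$ rate for history-dependent estimates of the converged filter, when the sampled state is scalar and its drift is bounded (Theorem 3). A coarser bound on the number of particles (Theorem 1) gives logarithmic lower bounds for the fully corrective filter in every dimension, including the case of unbounded Lipschitz drift.

## 2 Frank-Wolfe quadrature on random search points

### 2.1 Corrected and optimal rules

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(x,x')=\exp(-|x-x'|^2/2\sigma^2)$ on $\mathbb R^d$, with $\sigma>0$ fixed. Write $\mu(p)=\mathbb E_{X\sim p}[\kappa(\cdot,X)]$ and $\mathrm{MMD}(\nu,p)=\|\mu(\nu)-\mu(p)\|_{\mathcal H}$.

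Draw $X_1,\dots,X_M$ independently from $p$. A *rule* is a probability measure $\nu=\sum_i w_i\delta_{X_i}$. Its *particles* are the points with $w_i>0$, and its *effective sample size* is $\mathrm{ESS}(\nu)=1/\sum_iw_i^2$.

We call a rule *corrected* if no reweighting of its particles lowers the MMD. The *optimal rule* $\nu^\star$ minimizes the MMD over all rules. It is unique, since the kernel matrix of distinct points is positive definite.

LLB consider three solvers: kernel herding (FW; Chen et al., 2010), its line-search version (FW-LS; Bach et al., 2012), and the fully corrective version (FCFW), which re-optimizes the weights of all visited points. Every FCFW iterate is corrected. Each iteration either visits a new point or certifies optimality, so FCFW returns $\nu^\star$ whenever $N\ge M$.

### 2.2 How many particles remain

Throughout, $c$ and $C$ are positive constants that may change between occurrences. The notation $a\asymp b$ means $cb\le a\le Cb$. Proofs are given in the supplementary material.

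**Theorem 1 (Corrected rules are sparse).** *Let $p$ be a mixture of Gaussians $\mathcal N(u,I_d)$ with $|u|\le B\sqrt{\log M}$. For $M\ge M_0$, with probability at least $1-1/M$, every corrected rule has at most $C(\log M)^{2d}$ particles. If $d=1$, the bound is $C\log M$. The constants $C,M_0$ depend only on $d,\sigma,B$.*

The one-dimensional proof counts zeros of an entire function, as Polyanskiy and Wu (2020) did for the nonparametric maximum likelihood estimator of a mixture. Han et al. (2026) and Jiang (2026) treat multivariate versions of that estimation problem.

A count of particles does not determine the effective sample size, because it does not say how many lie where $p$ has its mass. Our main result settles this for $\nu^\star$. Let $d_{\rm BL}$ denote the largest difference of expectations over 1-Lipschitz functions bounded by 1. Define

$$
s_0=\operatorname{arsinh}(\sigma/\sqrt2),\qquad \alpha=s_0\coth s_0>1 .
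$$

**Theorem 2 (The optimal rule in one dimension).** *Let $p$ be a mixture of Gaussians $\mathcal N(u,1)$ with $|u|\le B$, and fix $R_0\ge2$. For $M\ge M_0$, the following hold with probability at least $1-e^{-\sqrt{\log M}}$.*

1. *$\mathrm{MMD}(\nu^\star,p)=M^{-\alpha}\exp\big(O(\sqrt{\log M})\big)$.*
2. *The rule $\nu^\star$ has between $\frac12\log M$ and $C\log M$ particles. At most $C\sqrt{\log M}$ of them lie in $[-R_0,R_0]$.*
3. *$\mathrm{ESS}(\nu^\star)\asymp\sqrt{\log M}$ and $d_{\rm BL}(\nu^\star,p)\asymp1/\sqrt{\log M}$.*

*All constants depend only on $\sigma,B,R_0$.*

Part 1 is two-sided, so it shows exactly how far the exponent $1/4$ of LLB can be improved for these targets. For example, $\alpha\approx1.14$ when $\sigma=1$. The best earlier bound we know for this sampling scheme is $O(M^{-1}\log M)$, which Hayakawa (2026) proves under geometric eigenvalue decay. Neumayer et al. (2026) obtain spectral rates with positive weights, but sample from a density adapted to the kernel.

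The proof of part 1 uses rescaled Hermite polynomials, as do Karvonen et al. (2021) for freely chosen nodes. Polyanskiy and Wu (2014) study a related approximation of a Gaussian under a support constraint. The local bound in part 2 is the delicate step. It combines weighted potential theory with a division argument modelled on the Chebyshev–Markov–Stieltjes inequalities.

## 3 Sequential kernel herding with particle histories

### 3.1 Model and algorithm

Let $x_1\sim\mathcal N(0,I_d)$ and

$$
x_{t+1}=a_t(x_t)+v_t,\qquad v_t\sim\mathcal N(0,I_d),
$$

with independent noises and Lipschitz drifts $a_t$. Fix $T\ge2$ and observations $y_{1:T}$. We assume that $o_t(x_{1:t})=p(y_t\mid x_{1:t},y_{1:t-1})$ is positive, bounded and Lipschitz. It may depend on the whole history, as it does when a further state component has been integrated out by a Kalman filter. Let $p_t$ and $r_t$ be the laws of $x_{1:t}$ given $y_{1:t-1}$ and $y_{1:t}$, respectively.

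Starting from $\tilde p_1=p_1$, SKH proceeds as follows (LLB, Section 3.2 and Appendix A).

1. Draw $M$ trajectories independently from $\tilde p_t$, with endpoints $X_1,\dots,X_M$.
2. Run $N$ Frank-Wolfe iterations on the endpoints, targeting the $x_t$-marginal of $\tilde p_t$. Attach the resulting weights to the trajectories to obtain $\hat p_t$.
3. Set $\hat r_t\propto o_t\hat p_t$ and $\tilde p_{t+1}=\hat r_t\,p(x_{t+1}\mid x_t)$.

### 3.2 Convergence theory

For a bounded Lipschitz function $\varphi(x_{1:T})$, define

$$
\mathrm{RMSE}^2=\mathbb E\big[(\mathbb E_{\hat r_T}\varphi-\mathbb E_{r_T}\varphi)^2\big],
\qquad
\psi=o_T\,(\varphi-\mathbb E_{r_T}\varphi).
$$

The outer expectation is over the search points.

**Theorem 3 (Rates for history-dependent estimates).** *Suppose that $\psi$ is not a function of $x_T$ alone. For all sufficiently large $N$ and $M$:*

1. *FW, FW-LS and FCFW all have $\mathrm{RMSE}\ge cN^{-1/2}$.*
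2. *FCFW has $\mathrm{RMSE}\ge c(\log M)^{-d}$. If $d=1$, it has $\mathrm{RMSE}\ge c(\log M)^{-1/2}$.*
3. *If $d=1$, the drifts are bounded and $N\ge M$, then FCFW has*
$$\mathrm{RMSE}\asymp(\log M)^{-1/4}.$$

*The constants depend on the model, $y_{1:T}$, $\varphi$ and $\sigma$, but not on $N$ or $M$.*

Part 1 shows that the faster-than-Monte-Carlo rates sought by LLB are unavailable for these estimates. Parts 2 and 3 show that full correction is far slower than the bootstrap filter, which keeps uniform weights on all $M$ points and has error $O(M^{-1/2})$ (Crisan and Doucet, 2002).

The comparison remains unfavourable per likelihood evaluation. In part 3 the filter retains $K\asymp\log M$ particles with high probability, so its error has order $K^{-1/4}$.

The mechanism is that each particle carries one random ancestor, which the optimization does not control. The resulting variance is proportional to $\sum_iw_i^2$. Kanagawa et al. (2016) identified the same quantity in upper bounds for the sampling step of a kernel filter. Theorem 3 is compatible with the consistency theorem of LLB, which concerns the marginal law of $x_T$.

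### 3.3 Example: a linear Gaussian model

Let $x_t,u_t,e_t,z_1$ be independent standard Gaussians, and let

$$
z_{t+1}=\tfrac12z_t+x_t+u_t,\qquad y_t=x_t+z_t+e_t .
$$

Sample $x_t$, integrate out $z_t$, and estimate $\mathbb P(z_T\le0\mid y_{1:T})$ using $\varphi=\mathbb P(z_T\le0\mid x_{1:T},y_{1:T})$.

The Kalman prediction $\ell$ of $z_T$ is affine in $x_{1:T-1}$. Its coefficient on $x_{T-1}$ is $1-g/2>0$, where $g\in(0,1)$ is a Kalman gain. The likelihood $o_T$ is a Gaussian density evaluated at $y_T-x_T-\ell$, and $\varphi$ is a Gaussian distribution function of a nonconstant affine form. Hence $\psi\not\equiv0$, while $\psi\to0$ as $x_{T-1}\to\infty$. Part 3 applies for every fixed $\sigma$. Reaching a small error $\delta$ with the converged filter takes $M=\exp(\Theta(\delta^{-4}))$ search points.

## 4 Conclusion

On one-dimensional Gaussian mixtures with a common variance and bounded means, optimal weights give an MMD below $1/M$ but an effective sample size of order $\sqrt{\log M}$. When the kernel ignores histories that matter for the estimate, the effective sample size sets the filtering rate. The sharp order for $d\ge2$ remains open, as does the behaviour of bandwidths that shrink with $M$.

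---

# Supplementary material

We write $m=\log M$ and take $M$ sufficiently large.

## A The witness function

For a rule $\nu$, put $f=\mu(\nu)-\mu(p)$, $\epsilon=\|f\|_{\mathcal H}\le2$ and $h=f-\mathbb E_\nu f$.

Functions in $\mathcal H$ extend to entire functions, and evaluation at $z\in\mathbb C^d$ has norm at most $e^{\lambda|\operatorname{Im}z|^2}$, where $\lambda=\sigma^{-2}$ (Steinwart et al., 2006). Hence

$$
\mathbb E_ph=-\epsilon^2,\qquad |h(z)|\le2\epsilon\,e^{\lambda|\operatorname{Im}z|^2}. \tag{1}
$$

For $d=1$, the same reference identifies $\mathcal H$ with the entire functions that are real on $\mathbb R$ and have finite norm

$$
\|F\|_{\mathcal H}^2=\frac\lambda\pi\iint|F(x+iy)|^2e^{-2\lambda y^2}\,dx\,dy. \tag{2}
$$

The derivative of $\epsilon^2/2$ in $w_i$ is $f(X_i)$. So $h$ vanishes at the particles of a corrected rule. For the optimal rule, we also have $h\ge0$ at every search point.

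We use *Cartan's estimate* (Levin, 1964, Chapter I, Theorem 11) in the following form. Suppose that $g$ is holomorphic on $|\zeta|\le2eR$, that $g(0)\ne0$, and that $|g|\le e^n|g(0)|$ there. Then, for $0<\delta\le1$, we have $|g|\ge(\delta/121)^n|g(0)|$ on $|\zeta|\le R$, outside discs whose radii sum to at most $\delta R$.

**Lemma A.1.** *Suppose that the search points and the mixture means lie in $\mathcal B=\{|x|\le B'\sqrt m\}$. Then, for every rule:*

1. *if $d=1$, $h$ has at most $Cm$ zeros in $\mathcal B$, counted with multiplicity;*
2. *for $0<\delta\le\frac12$, the set $\{x\in\mathcal B:|h(x)|<\delta^{Cm}\}$ has volume at most $Cm^{d/2}\delta$;*
3. *$h$ is within $e^{-cm^2\log m}$ on $\mathcal B$ of a polynomial of degree at most $m^2$.*

**Proof.** Let $L=B'\sqrt m$, $t=(1+2\sigma^2)L+1+\sigma^2$ and $v=(t,0,\dots,0)$. The function $F(x)=(x_1-L)\kappa(x,v)$ is nonpositive on $\mathcal B$. It equals $\sigma^2\partial_{v_1}\kappa(x,v)+(t-L)\kappa(x,v)$, so $\|F\|_{\mathcal H}\le\sigma+t$. Its expectation under $\mathcal N(u,I_d)$, for $u\in\mathcal B$, is

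$$
\Big(\frac{\sigma^2}{1+\sigma^2}\Big)^{d/2}e^{-\frac{|v-u|^2}{2(1+\sigma^2)}}\Big(\frac{\sigma^2u_1+t}{1+\sigma^2}-L\Big)\ge e^{-Cm}.
$$

Thus $\epsilon\ge e^{-Cm}$. By (1) and the Gaussian tails of $p$, some real $x_0$ with $|x_0|\le C\sqrt m$ has $|h(x_0)|\ge\epsilon^2/2$. On any complex ball around $x_0$ of radius $O(\sqrt m)$, we therefore have $|h|\le e^{Cm}|h(x_0)|$.

Jensen's formula gives part 1. Applying Cartan's estimate on each line through $x_0$, and integrating in polar coordinates, gives part 2.

By (1) and Cauchy's estimate, the degree-$j$ term of the Taylor series of $h$ at $0$ has modulus at most $4(2e\lambda|x|^2/j)^{j/2}$. For $x\in\mathcal B$ and $j>m^2$, this is at most $4(C/m)^{j/2}$. Summing gives part 3. ∎

## B Proof for Theorem 1

Choose $B'\ge B$ so that all search points lie in $\mathcal B$ with probability at least $1-M^{-2}$. The case $d=1$ is then Lemma A.1(1).

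For general $d$, apply Lemma A.1(2) with $\delta=M^{-3}$. It gives $\eta=e^{-Cm^2}$ such that $p(\mathcal B\cap\{|h|\le2\eta\})\le M^{-2}$. By Lemma A.1(3), some polynomial $P$ with rational coefficients and degree at most $m^2$ satisfies $|h/\eta-P|\le1$ on $\mathcal B$. The set $S_P=\mathcal B\cap\{|P|\le1\}$ then contains all particles of the corrected rule, and $p(S_P)\le M^{-2}$.

We finish with the double-sampling argument of Vapnik and Chervonenkis. Let $n\le Cm^{2d}$ be the dimension of the polynomial space, and let $k=6n+4\le M$. Let $E$ be the event that some $S_P$ with $p(S_P)\le M^{-2}$ contains at least $k$ search points. Draw $M^2$ further points from $p$. On $E$, a set witnessing $E$ contains at most one further point with conditional probability at least $1/2$, by Markov's inequality.

Each $S_P$ is cut out of $\mathcal B$ by two sets from classes of VC dimension at most $n$. By Sauer's lemma, these sets pick out at most $(M+M^2+1)^{2n}\le M^{6n}$ subsets of the pooled sample. Given the unordered pooled sample, the search points form a uniformly random subset of size $M$. Among any $k$ specified points, at least $k-1$ are search points with probability at most $kM^{1-k}$. Therefore

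$$
\mathbb P(E)\le2M^{6n}kM^{1-k}\le2M^{-2}. \qquad\blacksquare
$$

## C Proof for Theorem 2

Here $d=1$, $\nu=\nu^\star$, and $\Lambda$ is the mixing distribution on $[-B,B]$. Let $\gamma$ be the standard Gaussian density, and write $z=x+iy$. We write $A\preceq A'$ for $A\le e^{C\sqrt m}A'$.

Put $L_0=\sqrt{2m}-B-2$ and $L_1=\sqrt{2m}+B+1$. We work on the event that:

- all search points lie in $[-L_1,L_1]$;
- every subinterval of $[-L_0,L_0]$ of length $e^{-\sqrt m}$ contains a search point.

The first property fails with probability at most $2e^{-\sqrt{2m}}$. For the second, note that $Mp\ge ce^{2\sqrt{2m}}$ on $[-L_0,L_0]$, and take a union bound over a grid of mesh $e^{-\sqrt m}/2$. The event thus has probability at least $1-e^{-\sqrt m}$. The rest of the proof is deterministic, and Lemma A.1 applies with $B'=2$.

### C.1 From the search points to integrals

**Lemma C.1.** *Let $J\subset[-L_0,L_0]$ be an interval of length at least $m^{-5}$. If $\omega>0$ and $|(\log\omega)'|\le m^4$ on $J$, then*

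$$
\int_Jh\,\omega\ge m^{-10}\sup_J|h|\,\omega .
$$

**Proof.** By subdividing, we may assume $m^{-5}\le|J|\le2m^{-5}$. Then $\omega$ varies by a factor of at most 2.

Let $S=\sup_J|h|$. Lemma A.1(2) with $\delta=m^{-6}$ gives $S\ge e^{-Cm\log m}$. So $h$ is within $e^{-m}S$ of a polynomial $P$ of degree at most $m^2$. Markov's inequality for polynomials gives $|P'|\le Cm^9S$ on $J$.

Since $h\ge0$ at the search points, it follows that $h\ge-e^{-\sqrt m/2}S$ on $J$. Hence $h$ attains the value $S$, and $h\ge S/2$ on a subinterval of length $cm^{-9}$. Integrating proves the claim. ∎

### C.2 Hermite functions

Let $b=\coth s_0=\sqrt{1+2\lambda}$, so that

$$
\alpha=bs_0,\qquad \lambda\cosh2s_0=1+\lambda,\qquad\lambda\sinh2s_0=b .
$$

With $\mathrm{He}_k$ the monic Hermite polynomials for $\gamma$, define

$$
e_k(z)=b^{1/4}(k!)^{-1/2}\,\mathrm{He}_k(\sqrt b\,z)\,e^{-(b-1)z^2/4}.
$$

These functions are orthonormal in $L^2(\gamma)$, whose norm we denote by $\|\cdot\|_\gamma$. They satisfy

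$$
\sqrt b\,xe_k=\sqrt{k+1}\,e_{k+1}+\sqrt k\,e_{k-1},\qquad e_k^2\gamma\le C\ \text{ on }\mathbb R. \tag{3}
$$

The inequality is Cramér's bound (Abramowitz and Stegun, 1964, 22.14.17). Let $V_n$ be the real span of $e_0,\dots,e_n$.

For an integer $n\asymp m$, put $L=2\sqrt{n/b}$. All zeros of $e_n$ lie in $(-L,L)$. Use elliptic coordinates $z=L\cosh(s+i\theta)$ with $s\ge0$. Let $\Gamma_s$ be the ellipse with parameter $s$, and let $I_s=[-L\cosh s,L\cosh s]$. Define

$$
U(z)=n\big(1+2s+e^{-2s}\cos2\theta\big)-\tfrac{b-1}2\operatorname{Re}z^2 .
$$

The first term is the classical majorant for polynomials with a Gaussian weight (Saff and Totik, 1997). The function $U$ is continuous on $\mathbb C$ and harmonic off $[-L,L]$, with $|\nabla U|\le C(L+|z|)$. On the real axis,

$$
U(x)=x^2/2-n(\sinh2s-2s). \tag{4}
$$

The function $\log|e_k|^2-U$ is subharmonic off $[-L,L]$. For $k\le n$ it is bounded above at infinity, and by (3) and (4) it is at most $C$ on $[-L,L]$. For $k=n$ it is harmonic, with value $-\frac12\log n+O(1)$ at infinity by Stirling's formula. The maximum principle and Harnack's inequality give

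$$
|e_k|^2\le Ce^U\ \text{ on }\mathbb C\quad(k\le n),\qquad |e_n|^2\ge m^{-C}e^U\ \text{ where }s\ge s_0/2. \tag{5}
$$

Substituting $y=L\sinh s\sin\theta$ gives

$$
\frac4{L^2}(U-\lambda y^2)=1+\lambda+2bs-\lambda\cosh2s+\lambda\big(\cosh(2s-2s_0)-1\big)\cos2\theta .
$$

The right side is largest when $\cos2\theta=1$. Its derivative in $s$ is then $8\lambda\sinh s_0\,\sinh s\,\sinh(s_0-s)$. Therefore

$$
U-\lambda y^2\le\alpha L^2/2\ \text{ on }\mathbb C,\quad\text{with equality on all of }\Gamma_{s_0}. \tag{6}
$$

Since $0<b-1<2\lambda$, we also have $U-\lambda y^2\le-c|z|^2$ for $|z|\ge C\sqrt m$. So (2), (5) and (6) yield

$$
\|g^2\|_{\mathcal H}+\|x^2g^2\|_{\mathcal H}\le m^Ce^{\alpha L^2/2}\qquad(g\in V_n,\ \|g\|_\gamma=1). \tag{7}
$$

**Lemma C.2.** *Let $s\in\{s_0/2,s_0\}$. Let $H$ be entire, real on $\mathbb R$ and nonnegative on $[-L-1,L+1]$, with $|H|\le\eta e^U$ on $\Gamma_s$. Then*

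$$
\int_{I_s}H\gamma\ \ge\ m^{-C}\sup_{[-L,L]}H\gamma-m^C\eta .
$$

**Proof.** Let $Q$ be the sum of the principal parts of $H/e_n^2$. For real $x\notin\Gamma_s$, the residue theorem gives

$$
E(x):=\frac1{2\pi i}\oint_{\Gamma_s}\frac{H(z)\,dz}{e_n(z)^2(z-x)}=1_{I_s}(x)\frac{H(x)}{e_n(x)^2}-Q(x).
$$

By (5), $|E(x)|\le m^C\eta\log\big(2+L/\operatorname{dist}(x,\Gamma_s)\big)$. In particular, $|E|\le\eta_1:=m^C\eta$ on $[-L-1,L+1]$.

Set $G=(Q+\eta_1)e_n^2$. Then $G\ge H\ge0$ on $[-L-1,L+1]$. Since $e_n^2\gamma$ is a bounded probability density,

$$
\int_{\mathbb R}G\gamma\le\int_{I_s}H\gamma+m^C\eta .
$$

The function $G$ is $e^{-(b-1)x^2/2}$ times a polynomial of degree at most $2n$. By the Markov–Lukács representation of polynomials nonnegative on an interval (Szegő, 1975, Theorem 1.21.1),

$$
G=g_1^2+\big((L+1)^2-x^2\big)g_2^2,\qquad g_1\in V_n,\ g_2\in V_{n-1}.
$$

The recurrence in (3) gives $\|xg_2\|_\gamma\le L\|g_2\|_\gamma$. Hence $\int G\gamma\ge\|g_1\|_\gamma^2+\|g_2\|_\gamma^2$. The inequality in (3) gives $G\gamma\le m^C(\|g_1\|_\gamma^2+\|g_2\|_\gamma^2)$. Combining these bounds proves the lemma. ∎

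### C.3 The discrepancy

**Lower bound.** Let $j=\lceil\sqrt m\rceil$, and let $k$ be the smallest integer with $(4k/b)(1-1/j)\ge L_1^2+1$. Put $g=j^{-1/2}\sum_{i=0}^{j-1}e_{k+2i}$. By (3),

$$
\|xg\|_\gamma^2\ge(4k/b)(1-1/j).
$$

The even function $F=(x^2-L_1^2)g^2$ therefore satisfies $\int F\gamma\ge1$. It is nonpositive on $[-L_1,L_1]$ and nonnegative elsewhere. For $|u|\le B$,

$$
\int F(x)\gamma(x-u)\,dx=e^{-u^2/2}\int F(x)\cosh(ux)\gamma(x)\,dx\ge e^{-u^2/2}\cosh(uL_1)\ge c .
$$

Thus $\mathbb E_pF-\mathbb E_\nu F\ge c$. Apply (7) with $n=k+2j$, for which $L^2/2=m+O(\sqrt m)$. This gives $\epsilon\succeq M^{-\alpha}$.

**Upper bound.** Let $B_1=2\sqrt\alpha$ and $\tau=\sqrt{1-1/m}$. In this subsection and the next, take the largest $n$ with $L+1+B+B_1\le L_0$. Then $L^2/2=m+O(\sqrt m)$.

With $u\sim\Lambda$ and $\xi\sim\mathcal N(0,1/m)$ independent, define

$$
H(z)=\mathbb E\big[h(u+\xi+\tau z)\,1\{|\xi|\le B_1\}\big].
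$$

If $Z$ is an independent standard Gaussian, then $u+\xi+\tau Z\sim p$. By (1) and the lower bound on $\epsilon$,

$$
\int_{\mathbb R}H\gamma\le-\epsilon^2+4\epsilon M^{-2\alpha}\le-\epsilon^2/2. \tag{8}
$$

Choose $u_0\in[-B,B]$ with $\Lambda\{|u-u_0|\le m^{-1/2}\}\ge cm^{-1/2}$, and put $h_1(z)=h(u_0+\tau z)$. For each $u$, apply Lemma C.1 to the integral over $\xi$. We obtain

$$
H(x)\ge cm^{-10}|h_1(x)|\qquad(|x|\le L+1). \tag{9}
$$

Let $\Theta=\epsilon e^{-\alpha L^2/2}$. By (1) and (6), both $|H|$ and $|h_1|$ are at most $2\Theta e^U$ on $\Gamma_{s_0}$. Since $|H|\le2\epsilon$ on $\mathbb R$ and $\cosh^2s_0>\alpha$,

$$
\int_{\mathbb R\setminus I_{s_0}}|H|\gamma\le\Theta e^{-cm}. \tag{10}
$$

Lemma C.2 with $s=s_0$ now gives

$$
\epsilon^2/2+m^{-C}\sup_{[-L,L]}H\gamma\le m^C\Theta . \tag{11}
$$

Hence $\epsilon\preceq M^{-\alpha}$, which proves part 1. It also follows that $\epsilon^2\preceq\Theta\preceq\epsilon^2$.

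### C.4 The size of the witness near the origin

**Lemma C.3.** *There is a constant $\delta_0\in(0,1)$ such that, with $\rho=\delta_0\sqrt m$:*

1. *$\int|h|p\preceq\epsilon^2$;*
2. *$|h(z)|\le\epsilon$ for $|z|\le\rho$;*
3. *$|h(x_1)|p(x_1)\succeq\epsilon^2$ for some real $x_1$ with $|x_1|\le\rho/8$.*

**Proof.** By (9) and (11), we have $|h_1|\le\Theta_1e^U$ on $[-L,L]$, where $\Theta_1=m^C\Theta$. The same bound holds on $\Gamma_{s_0}$. By the maximum principle, it holds throughout the interior of $\Gamma_{s_0}$.

Use (4) on $I_{s_0}$, and use $|h_1|\le2\epsilon$ and $\cosh^2s_0>\alpha$ outside it. This gives

$$
|h_1|\gamma\preceq\epsilon^2\ \text{ on }\mathbb R,\qquad|h_1|\gamma\le\epsilon^2e^{-cm}\ \text{ on }\mathbb R\setminus I_{s_0/4}. \tag{12}
$$

On $I_{s_0}$ we have $\gamma(x)\preceq p(u_0+\tau x)\preceq\gamma(x)$. The $p$-mass outside $u_0+\tau I_{s_0}$ is at most $\epsilon$. Part 1 follows.

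Since $U(0)=0$, we have $U\le C\delta_0m$ on $|z|\le2\rho$. For small $\delta_0$, this disc lies inside $\Gamma_{s_0}$, and $\Theta_1e^U\le\epsilon$ on it. This proves part 2.

For part 3, consider $D=\log\Theta_1+U-\log|h_1|$. It is nonnegative and superharmonic on the ring $0<s<s_0$. Let $D_0$ be its minimum on $[-\rho/16,\rho/16]$. In the coordinates $(s,\theta)$, the ring is a fixed cylinder, and this segment occupies boundary arcs of length at least $c$. Comparison with their harmonic measure gives $D\ge cD_0$ for $s_0/4\le s\le3s_0/4$.

Each argument of $h$ in the definition of $H(z)$ equals $u_0+\tau z'$, where $z'-z$ is real and bounded by $C$. The gradient bound on $U$ therefore gives

$$
|H|\preceq\epsilon^2e^{-cD_0}e^U\quad\text{on }\Gamma_{s_0/2}.
$$

Likewise, (10) and (12) give $\int_{\mathbb R\setminus I_{s_0/2}}|H|\gamma\le\epsilon^2e^{-cm}$. By (8), $\int_{I_{s_0/2}}H\gamma\le-\epsilon^2/4$.

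Lemma C.2 with $s=s_0/2$ now yields $\epsilon^2\preceq\epsilon^2e^{-cD_0}$, so $D_0\le C\sqrt m$. If $x$ attains $D_0$, then $x_1=u_0+\tau x$ has the required property. ∎

### C.5 Counting particles in a fixed interval

The idea is to divide $h$ by its zeros in the interval. If there are many, optimality forces the quotient to decay rapidly away from the origin. Its growth in the complex plane rules this out.

**Step 1: a test function.** Since $h$ has at most $Cm$ zeros in $\mathcal B$, we can choose $R\in[R_0,R_0+1]$ with no real zero within $m^{-2}$ of $\pm R$. These two neighbourhoods contain search points, so $h(\pm R)>0$.

The number of zeros in $(-R,R)$, with multiplicity, is therefore even. Call it $2k$, so that $k\le Cm$. Let $\Pi$ be the monic polynomial with these zeros. Then $h/\Pi$ is entire and positive on $[-R,R]$.

We must prove $k\le C\sqrt m$, and may assume $k\ge A\sqrt m$ for a large constant $A$. Put

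$$
l=\lfloor k/2\rfloor,\qquad q(z)=(z^{2l}-R^{2l})\frac{h(z)}{\Pi(z)},\qquad G=\frac{hp}{\Pi}.
$$

The function $q$ is nonpositive on $[-R,R]$ and vanishes at all particles outside that interval. Hence $\mathbb E_\nu q\le0$.

For $|z|\ge\rho$, we have $|\Pi(z)|\ge|z|^{2k}(1-R/\rho)^{2k}\succeq|z|^{2k}$. So $|q|\preceq|h|\,|z|^{2l-2k}$ there. By Lemma C.3(2) and the maximum principle, $|q|\preceq\epsilon\rho^{2l-2k}$ on $|z|\le\rho$.

Insert these bounds in (2), using $|h|\le|f|+\epsilon$. This shows that $q\in\mathcal H$ and $\|q\|_{\mathcal H}\preceq\epsilon\rho^{2l-2k}$. Since $\mathbb E_pq\le\epsilon\|q\|_{\mathcal H}$, Lemma C.3(1) gives

$$
\int_{-\rho}^{\rho}(x^{2l}-R^{2l})G\,dx\le\Delta:=e^{C\sqrt m}\epsilon^2\rho^{2l-2k}. \tag{13}
$$

**Step 2: $G$ decays rapidly.** Define

$$
S=\sup_{[-\rho,\rho]}|G|,\qquad S'=\sup_{[-\rho,\rho]}\max(|x|,R)^{2l}|G(x)|.
$$

On $[-R,R]$ we have $G>0$. On $R\le|x|\le\rho$, the positive weight $x^{2l}p/\Pi$ has logarithmic derivative $O(m^3)$, so Lemma C.1 applies. From (13),

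$$
S'\le m^{10}\big(2\rho R^{2l}S+\Delta\big). \tag{14}
$$

Take $x_1$ from Lemma C.3(3), and let $r=\max(|x_1|,R)\le\rho/8$. Then $|G(x_1)|\succeq\epsilon^2(2r)^{-2k}$. Since $2k-2l\ge k$, this gives

$$
S\succeq\epsilon^2(\rho/4)^{-2k},\qquad S'\succeq\epsilon^24^{-k}r^{2l-2k}\ge2^k\epsilon^2\rho^{2l-2k}. \tag{15}
$$

For large $A$, we thus have $m^{10}\Delta\le S'/2$. Then (14) yields $S'\le m^{11}R^{2l}S$, and so

$$
|G(x)|\le m^{11}4^{-l}S\qquad(2R\le|x|\le\rho). \tag{16}
$$

In particular, $|G|$ attains the value $S$ at some $x_2\in[-2R,2R]$.

**Step 3: the decay is limited.** The function $G$ is entire, and $|p(z)|\le e^{y^2/2}$. By Lemma C.3(2) and (15),

$$
|G|\le\epsilon e^{\rho^2/2}(\rho/2)^{-2k}\le e^{Cm}S\qquad\text{on }|z|=\rho .
$$

Consider either half of this disc. On its diameter, $|G|\le S$. From a point with $|z|\le30R$, the semicircle has harmonic measure $O(1/\sqrt m)$. The two-constants theorem therefore gives $|G|\le e^{C\sqrt m}S$ on $|z|\le30R$.

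Apply Cartan's estimate around $x_2$, with radius $5R$ and $\delta=1/20$. It provides a point of $[2R,3R]$ where $|G|\ge e^{-C\sqrt m}S$. Comparing with (16) gives $l\le C\sqrt m$. Hence at most $C\sqrt m$ particles lie in $[-R_0,R_0]$.

### C.6 The remaining claims

**Total number of particles.** The upper bound is Lemma A.1(1). Suppose there were at most $n=\lfloor m/2\rfloor$ particles. Some $g\in V_n$ with $\|g\|_\gamma=1$ would vanish at all of them. By Jensen's inequality and (3),

$$
\mathbb E_pg^2\ge\exp\big(-B\|xg\|_\gamma-B^2/2\big)\succeq1 .
$$

Then (7) would give $\epsilon\succeq M^{-\alpha/b}$. Since $b>1$, this contradicts part 1. Part 2 is proved.

**Upper bounds on the weights and on $d_{\rm BL}$.** Fix an even Schwartz probability density $\chi$ with $\chi(0)>0$ and Fourier transform supported in $[-1,1]$. Put $\Omega=\sqrt m/\sigma$ and $\chi_\Omega(x)=\Omega\chi(\Omega x)$.

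The Fourier formula $\|F\|_{\mathcal H}^2=C\int|\hat F(\omega)|^2e^{\sigma^2\omega^2/2}d\omega$ shows that every translate of $\chi_\Omega$ has norm at most $C(mM)^{1/4}$. Since $\epsilon\le1/M$,

$$
\|\nu*\chi_\Omega-p*\chi_\Omega\|_\infty\le M^{-1/2}.
$$

Evaluating at $X_i$ gives $w_i\Omega\chi(0)\le1$. Thus $\sum_iw_i^2\le\max_iw_i\le C/\sqrt m$.

The two convolutions are probability densities, so their $L^1$ distance is at most

$$
4mM^{-1/2}+2\int_{|x|>m}p*\chi_\Omega\le C/m .
$$

Convolution with $\chi_\Omega$ moves any probability measure by at most $C/\Omega$ in $d_{\rm BL}$. Hence $d_{\rm BL}(\nu,p)\le C/\sqrt m$.

**Matching lower bounds.** The last estimate gives $\nu([-1,1])\ge c$. By Section C.5 and Cauchy–Schwarz, $\sum_iw_i^2\ge c/\sqrt m$.

Section C.5 also shows that at least half of $[-1,1]$ lies at distance at least $c/\sqrt m$ from the particles. Testing against $\min\{1,\operatorname{dist}(\cdot,\operatorname{supp}\nu)\}$ gives $d_{\rm BL}(\nu,p)\ge c/\sqrt m$. ∎

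## D Proof for Theorem 3

Let $\nu_t=\sum_iw_i\delta_{X_i}$ be the rule at time $t$. Let $\mathcal G_t$ be generated by the earlier steps and the endpoints $X_1,\dots,X_M$. The weights are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the histories are independent, and the $i$th has law

$$
\tilde p_t(dx_{1:t-1}\mid X_i)\propto e^{-|X_i-a_{t-1}(x_{t-1})|^2/2}\,\hat r_{t-1}(dx_{1:t-1}). \tag{17}
$$

For a bounded Lipschitz function $g(x_{1:t})$, let $\bar g(x)$ and $v_g(x)$ be its conditional mean and variance under $\tilde p_t$ given $x_t=x$. Then

$$
\mathbb E[\mathbb E_{\hat p_t}g\mid\mathcal G_t]=\mathbb E_{\nu_t}\bar g,\qquad
\operatorname{Var}[\mathbb E_{\hat p_t}g\mid\mathcal G_t]=\sum_iw_i^2v_g(X_i). \tag{18}
$$

**Consistency.** All limits in this step are in probability as $\min(N,M)\to\infty$. For each solver, the squared MMD exceeds its minimum by $O(\log N/N)$ (Jaggi, 2013; Freund and Grigas, 2016). Comparison with uniform weights shows that the minimum has expectation at most $1/M$. So the quadrature error tends to zero.

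Assume inductively that $\hat r_{t-1}\to r_{t-1}$ weakly; no assumption is needed for $t=1$. Then $\tilde p_t\to p_t$ weakly.

By (17), $\bar g$ is a ratio of two functions that are uniformly Lipschitz in $x$ and converge pointwise. The limiting denominator is positive. So $\bar g$, and likewise $v_g$, converge locally uniformly to their counterparts under $p_t$.

The Gaussian MMD metrizes weak convergence of probability measures on $\mathbb R^d$ (Simon-Gabriel et al., 2023). Hence $\nu_t$ converges weakly to the $x_t$-marginal of $p_t$. This marginal has no atoms, so $\max_iw_i\to0$. By (18), $\hat p_t\to p_t$ weakly, and therefore $\hat r_t\to r_t$.

**Lower bounds.** The law $p_T$ has a positive density, and the continuous function $\psi$ does not depend on $x_T$ alone. Its conditional variance given $x_T$ is therefore bounded below on some closed ball $I$. By consistency, the event

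$$
E=\{v_\psi\ge c\text{ on }I,\ \ \nu_T(I)\ge c\}
$$

has probability tending to one.

The estimation error equals $\mathbb E_{\hat p_T}\psi/\mathbb E_{\hat p_T}o_T$, and $o_T$ is bounded. Let $K_I$ be the number of particles in $I$. By (18) and Cauchy–Schwarz,

$$
\mathrm{RMSE}^2\ge c\,\mathbb E\Big[1_E\sum_{X_i\in I}w_i^2\Big]\ge c\,\mathbb E\big[1_E/K_I\big].
$$

Part 1 follows from $K_I\le N$.

With probability tending to one, all Gaussian noises used to draw search points have norm at most $C\sqrt m$. Since the drifts are Lipschitz and $T$ is fixed, all mixture means at time $T$ then have norm at most $B\sqrt m$. Theorem 1, applied conditionally on the earlier steps, proves part 2.

Under the assumptions of part 3, the mixture means are bounded by a constant and $\nu_t=\nu^\star$ at every step. Theorem 2(2) gives $K_I\le C\sqrt m$ with probability tending to one. Hence $\mathrm{RMSE}^2\ge c/\sqrt m$.

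**Upper bound in part 3.** If $|a_t|\le B$, then (17) shows that $\bar g$ has Lipschitz constant at most $\operatorname{Lip}(g)+2B\|g\|_\infty$. By (18) and Theorem 2(3),

$$
\mathbb E\big[(\mathbb E_{\hat p_t}g-\mathbb E_{\tilde p_t}g)^2\big]\le C\big(m^{-1/2}+m^{-1}+e^{-\sqrt m}\big)\le Cm^{-1/2}.
$$

The three terms come from the conditional variance, the quadrature error and the exceptional event.

Integration against the transition density preserves bounded Lipschitz functions, and so does multiplication by $o_t$. Moreover,

$$
|\mathbb E_{\hat r_t}g-\mathbb E_{r_t}g|\le
\frac{|\mathbb E_{\hat p_t}[o_tg]-\mathbb E_{p_t}[o_tg]|+\|g\|_\infty\,|\mathbb E_{\hat p_t}o_t-\mathbb E_{p_t}o_t|}{\mathbb E_{p_t}o_t}.
$$

Induction on $t\le T$ gives a mean squared error of at most $Cm^{-1/2}$ for each bounded Lipschitz $g$. Taking $t=T$ and $g=\varphi$ completes the proof. ∎
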